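# MCRetract: Multicalibration for Groups of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of regression it takes to calibrate a predictor on small groups. Methods such as MCGrad feed each fitted model into the next fit. Their analysis needs order $1/(\gamma\alpha^2)$ rounds to reach error $\alpha$ inside every group of mass at least $\gamma$. We show that (1) the factor $1/\gamma$ is unavoidable whenever the prediction is a deterministic function of the fitted models; (2) a new randomized method, MCRetract, needs only
$$\tilde O\Big(\min\Big\{\frac{\sqrt{\log(2/\gamma)}}{\alpha},\ \frac1{\alpha^2}\Big\}\Big)$$
logistic regressions, so that one number of rounds serves groups of every size; and (3) this is optimal up to factors polylogarithmic in $1/\alpha$, even with unlimited parallel regressions in each round. The main tool is an online forecaster that can retract earlier forecasts.

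## 1 Introduction

A predictor is *calibrated* if, among the cases that receive score $v$, a fraction $v$ are positive. It is *multicalibrated* if this also holds inside each of many overlapping groups [1]. The stronger property is most useful for small groups, whose errors disappear in overall metrics.

MCGrad [2] made multicalibration practical at scale. It repeatedly fits a tree ensemble that takes the previous prediction as a feature, and it aims to protect all groups that the trees can express. Rounds are its sequential resource: each must finish before the next starts, both in training and at inference.

Small groups are difficult for this approach for three reasons. **First**, progress is measured by the overall loss, to which a group of mass $\gamma$ and error $\alpha$ may contribute only about $\gamma\alpha^2$. The convergence analysis [3] therefore gives $O(1/(\gamma\alpha^2))$ rounds. **Second**, repairing one group can break an overlapping one, so errors can travel along a chain of small groups. **Third**, a user who has not listed the groups has no natural value of $\gamma$ to supply.

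In this paper, we introduce MCRetract, whose number of rounds can be chosen independently of the number and sizes of the groups (Section 3). It runs a separate online forecaster at each input, and uses regression to pass the forecasters' guarantees on to every group. We then prove two lower bounds (Section 4), draw lessons for algorithm design (Section 5), and discuss earlier work (Section 6).

| Method | Rounds for error $\alpha$ on all groups of mass $\ge\gamma$ |
|---|---|
| MCGrad, best iterate [3] | $O(1/(\gamma\alpha^2))$ |
| Any deterministic method (Theorem 4.1) | $\Omega(1/\gamma)$, for $\alpha<1/20$ |
| MCRetract (Theorem 3.1) | $\tilde O(\min\{\sqrt{\log(2/\gamma)}/\alpha,\ 1/\alpha^2\})$ |
| Any method (Theorem 4.2) | $\Omega(\min\{\sqrt{\log(2/\gamma)}/\alpha,\ 1/\alpha^2\})$, for $\gamma\le2^{-12}$ |

## 2 Background on Multicalibration and Rounds

Let $(X,Y)$ have any distribution on $\mathcal X\times\{0,1\}$, such as a population or the empirical distribution of a dataset. We write $\mu$ for the sigmoid, $\mathcal L(F,y)=\ln(1+e^F)-yF$ for the log loss, and $f_0$ for the base predictor. Let $\mathcal H$ be a class of group membership functions $\mathcal X\to\{0,1\}$. A *randomized* predictor $f=f(X,Z)\in[0,1]$ may also use a seed $Z$ that is independent of $(X,Y)$. The letter $C$ denotes absolute constants.

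**Calibration within a group.** For $h:\mathcal X\to[0,1]$ with mass $\gamma_h=\mathbb E[h(X)]>0$, let $\mathbb E_h[\,\cdot\,]=\mathbb E[h(X)\,\cdot\,]/\gamma_h$. Define
$$\mathrm{ECCE}_h(f)=\sup_{\text{intervals }I}\big|\mathbb E_h[\mathbf 1_I(f)(Y-f)]\big|,\qquad \mathrm{ECE}_h(f)=\sup_{|g|\le1}\big|\mathbb E_h[g(f)(Y-f)]\big|.$$
Requiring $\mathrm{ECCE}_h(f)\le\alpha$ for all groups is the definition of [2] with scale parameter $\tau_h=\gamma_h$. Clearly $\mathrm{ECCE}_h\le\mathrm{ECE}_h$. We prove the upper bound for ECE and the lower bounds for ECCE.

**Rounds.** Let $W_t$ consist of $f_0(X)$, the seed $Z$, and the values at $X$ of all functions fitted in rounds $1,\dots,t$.

**Definition 2.1.** In round $t$, a *$T$-round algorithm* submits any number of problems
$$\min_{u=(u_1,\dots,u_m),\ u_i\in\operatorname{span}\mathcal H}\ \mathbb E\big[\Phi(u(X);W_{t-1})-Y\langle b(W_{t-1}),u(X)\rangle\big].\tag{1}$$
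Here $\Phi$ is convex in its first argument and the expectations are finite. A solver returns minimizers, exactly or to a requested accuracy. The final prediction is any function of $W_T$. The algorithm is *deterministic* if this function does not use $Z$.

Problem (1) covers log loss and squared loss with arbitrary offsets, sample weights and interaction features computed from earlier rounds. In particular, it covers MCGrad with converged fits over the weak learners $h(x)\mathbf 1_I(f_{t-1}(x))$, and LSBoost [4] over $\operatorname{span}\mathcal H$. Steps that use only the joint law of $(W_t,Y)$, such as logit rescaling or isotonic regression, are free.

## 3 MCRetract: An Algorithm for Groups of Any Size

Our task is as follows.

> **Given** a base predictor $f_0$, a budget of $T\ge2$ rounds and a solver of accuracy $\varepsilon$;
>
> **Return** a predictor $f$ with small $\mathrm{ECE}_h(f)$ for every group $h$.

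Let $L=\lceil\log_2(T+1)\rceil$, and let $\mathcal V$ be the grid of $2^L$ equally spaced points from $0$ to $1$. In Algorithm 1, every step except the fit is carried out separately for each input $x$.

> **Algorithm 1: MCRetract**
>
> Set $F_0=\mu^{-1}(f_0)$ and $w_1=1$. For $t=1,\dots,T$:
>
> 1. Clip $F_{t-1}$ to $[-\ln T,\ln T]$ to obtain $\hat F_t$, and set $\hat q_t=\mu(\hat F_t)$.
> 2. Compute signed weights $a_t=(a_{t,v})_{v\in\mathcal V}$ from $\hat q_1,q_1,\dots,q_{t-1},\hat q_t$, by the rule of Proposition 3.2.
> 3. Among updates $D=\sum_v a_{t,v}u_v$ with $u_v\in\operatorname{span}\mathcal H$, fit $D_t$ to within $\varepsilon$ of the infimum of $\mathcal L_t(D)=\mathbb E[w_t\,\mathcal L(\hat F_t+D/w_t,Y)]$.
> 4. Set $F_t=\hat F_t+D_t/w_t$ and $q_t=\mu(F_t)$.
> 5. Set $w_{t+1}=w_t\big(1+(q_t-\hat q_t)^2/(L+1)\big)$.
>
> At input $x$, predict $v$ with probability $\sum_t a_{t,v}(x)$, and $0$ with the remaining probability.

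Each round solves one problem of the form (1). The minimum group size is not an input.

**Theorem 3.1.** *Let $\varepsilon\le1/T$. For every distribution, class $\mathcal H$ and base predictor, the output of MCRetract satisfies $\mathrm{ECE}_h(f)\le\alpha_T(\gamma_h)$ for all $[0,1]$-valued $h\in\operatorname{span}\mathcal H$ of positive mass, where*
$$\alpha_T(\gamma)=CL^6\,\frac{\sqrt{\min\{T,\ \ln(2/\gamma)\}}}{T}+CL^2\sqrt{\frac{\varepsilon}{\gamma}}.$$

The first term is $\tilde O(T^{-1/2})$ however small the group is. The second vanishes as the convex fits are solved more accurately, which takes no further rounds. The proof, in Appendix B, combines the next three ideas.

### 3.1 Replacing Labels with Fitted Values

An exact fit in round $t$ has zero gradient, so $\mathbb E[h\,a_{t,v}(Y-q_t)]=0$ for all $h$ and $v$. Summing over rounds gives
$$\mathbb E_h\Big[\Big(\sum_t a_{t,v}\Big)(Y-v)\Big]=\mathbb E_h\Big[\sum_t a_{t,v}(q_t-v)\Big].\tag{2}$$
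The left side is the bias of prediction $v$ in group $h$. The right side averages a quantity that involves no label and can be computed at each $x$. If that quantity is small at every $x$, it is small in every group.

Each input thus faces its own online calibration problem, with "outcomes" $q_1(x),\dots,q_T(x)$. It is online because $a_t$ defines the fit that produces $q_t$.

### 3.2 Retracting Earlier Forecasts

Standard guarantees for online calibration are too weak here: an ordinary forecaster cannot keep its cumulative $\ell_1$ error at $\tilde O(\sqrt T)$ [5, 6]. However, (2) allows negative weights, provided their totals are nonnegative.

Suppose the value $0.3$ has accumulated bias $e>0$, and later outcomes are near $0.8$. Taking weight $2e$ away from $0.3$ during those later rounds cancels the bias. This freedom is enough to reach the $\sqrt T$ rate. We can do better still when the hints $\hat q_t$ are accurate, as measured by the *movement*
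$$S_t=1+\sum_{i\le t}(q_i-\hat q_i)^2.$$

**Proposition 3.2.** *There is an explicit rule that chooses $a_t\in\mathbb R^{\mathcal V}$ after seeing $\hat q_t$ and before seeing $q_t$, such that for all sequences in $[0,1]$:*

1. *$\sum_t a_{t,v}\ge0$ for every $v$, and $\rho:=1-\sum_{t,v}a_{t,v}\ge0$;*
2. *$\|a_t\|_1\le CL^2/T$ for every $t$;*
3. *$\rho+\sum_v\big|\sum_t a_{t,v}(q_t-v)\big|\le CL^5\sqrt{S_T}/T$.*

Appendix A gives the rule and the proof. Since $S_T\le T+1$, this already yields the bound for groups of all sizes.

### 3.3 Preventing Oscillation on Small Groups

A decreasing loss bounds the average movement, but all of that movement could fall on one small group. Step 5 prevents this. Inputs that have moved a lot become heavier, and later fits move them less.

**Proposition 3.3.** *If $\varepsilon\le1/T$, then $\mathbb E\exp\big(\frac{S_T-1}{2(L+1)}\big)\le e^3(L+1)$.*

The average movement in a group of mass $\gamma$ therefore grows only logarithmically in $1/\gamma$.

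### 3.4 Limiting Harm to the Base Predictor

Acting when the score exceeds a cost $c\in[0,1]$ incurs the loss $\ell_c(v,y)=(c-y)\mathbf 1[v>c]$. If the weak learners can split on $f_0$, the guarantee also limits the harm to each group at every cost.

**Corollary 3.4.** *If $h\in\mathcal H$ and $h\,\mathbf 1[f_0\le c]\in\operatorname{span}\mathcal H$, then $\mathbb E_h[\ell_c(f,Y)]\le\mathbb E_h[\ell_c(f_0,Y)]+2\alpha_T(\gamma_h)$.*

## 4 Lower Bounds on the Number of Rounds

We address two questions:

- **Q1.** Could a better deterministic variant of MCGrad avoid the factor $1/\gamma$?
- **Q2.** Could any method use substantially fewer rounds than MCRetract?

An *instance* consists of a finite distribution, a finite class of binary groups, the base predictor $f_0\equiv1/2$, and a solver that meets any requested accuracy. The instances do not depend on the algorithm. Proofs are in Appendix C.

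**Q1. Deterministic predictors.**

**Theorem 4.1.** *For every $T\ge1$ there is an instance in which all groups have mass at least $1/(2T+4)$, and every deterministic $T$-round algorithm leaves some group with $\mathrm{ECCE}_h(f)\ge1/20$.*

The groups form a chain, and each round uncovers one link. Calibration forces neighbouring links to share a prediction, which is incompatible with the two ends of the chain. The bound applies to every stopping rule, to averages of predictions, and to methods that feed back all earlier predictions.

The dependence on $\gamma$ is tight. An exact MCGrad round gives $\mathrm{ECCE}_h(f_t)\le\|f_{t+1}-f_t\|_{L^2}/\sqrt{\gamma_h}$, and the smallest of these gaps is $O(T^{-1/2})$ [3].

**Q2. All predictors.**

**Theorem 4.2.** *For every $T\ge1$ and $0<\gamma\le2^{-12}$ there is an instance in which every $T$-round algorithm leaves some group of mass at least $\gamma$ with*
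$$\mathrm{ECCE}_h(f)\ge\frac{\sqrt{\min\{T,\ \log_2(1/\gamma)\}}}{1000\,T}.$$

Two groups with slightly different positive rates are hidden in a background population. Each round reveals only a noisy, unbiased estimate of a member's rate. A background $1/\gamma$ times larger than the groups can conceal about $\log(1/\gamma)$ large fluctuations of this estimate.

## 5 Learnings from the Analysis

**Learning 1. Small groups need accurate fits, but few additional rounds.** It suffices to solve each convex problem to accuracy $\gamma\alpha^2$, up to logarithms. The number of times that predictions are fed back barely depends on $\gamma$.

**Learning 2. Randomness at inference can replace arbitrarily many rounds.** At a fixed small error, a randomized predictor needs a constant number of rounds, while a deterministic one needs order $1/\gamma$.

**Learning 3. The metric does not change the number of rounds.** ECCE and ECE have the same round complexity up to logarithms. If ECCE is enough, retraction can be dropped: take $a_t=\pi_t/T$, with $\pi_t$ from Lemma A.1. The proof of Theorem 3.1 then gives
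$$\mathrm{ECCE}_h(f)\le\frac{5L}{T}\,\mathbb E_h\sqrt{S_T}+\sqrt{\frac{\varepsilon}{2\gamma_h}}.$$

## 6 Related Work

**Multicalibration by regression.** The update bound of Hébert-Johnson et al. [1] is proportional to $1/\gamma$. Later methods use regression on level sets [4] or the previous prediction as a feature [2, 3, 7]. One round suffices under a loss saturation condition [8]. Our lower bounds show that some such condition is necessary.

The closest work is that of Casacuberta et al. [9]. They obtain swap multicalibration from $O(1/\alpha^3)$ calls to a conditional multiaccuracy oracle by returning a random iterate, and show that their algorithm needs both this many calls and the randomization. We claim no novelty for mixing over the rounds of such an oracle, as in Section 3.1. Our contributions are retraction, the control of movement, and lower bounds for all algorithms in Definition 2.1, which together determine the dependence on group size.

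Noarov and Roth [10] show that randomization is unnecessary for optimal sample complexity, in contrast with Theorem 4.1. Karbasi and Larsen [11] prove round lower bounds for classification boosting with an adversarial weak learner.

**Online calibration.** Lemma A.1 is defensive forecasting [12, 13], with a hint in the style of optimistic online learning [14]. Dyadic cells that are refined with use appear in instance-adaptive calibration [15]. The lower bounds of [5, 6] concern forecasts that cannot be retracted, so they do not conflict with Proposition 3.2. Step 5 adapts the exponential reweighting of AdaBoost [16], and Corollary 3.4 uses the standard omniprediction argument [17].

## 7 Conclusion & Limitations

For small $\gamma$, calibrating all groups of mass at least $\gamma$ to error $\alpha$ takes $\tilde\Theta(\min\{\sqrt{\log(1/\gamma)}/\alpha,\ 1/\alpha^2\})$ rounds of regression. At constant error, deterministic predictors need $\Theta(1/\gamma)$ rounds.

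**Limitations.** First, we count rounds. The trees and samples needed to reach accuracy $\varepsilon$ still grow as groups shrink, and a guarantee on new data requires fits that are accurate on the population. Second, the logarithmic factors are not optimized, and we report no experiments. Third, the lower bounds concern Definition 2.1. They do not cover losses whose curvature depends on the label, or predictors that read raw features outside the fitted models. A hash of a request identifier, for example, counts as a seed.

## A Online Calibration with Retraction

We first build a forecaster that is calibrated on intervals, and then use it to prove Proposition 3.2.

For each level $j=0,\dots,L$, divide $\mathcal V$ into $2^j$ equal *cells* of consecutive points. Let $v_J$ be the left endpoint of cell $J$. Cells of level $j$ have diameter at most $2^{-j}$, and their left endpoints are at least $2^{-j}$ apart. The grid spacing is at most $1/T$.

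**Lemma A.1.** *One can choose distributions $\pi_t$ on $\mathcal V$, after seeing $\hat q_t$ and before seeing $q_t$, such that for all $s\le t\le T$ and all intervals $I$,*
$$\Big|\sum_{i=s}^t\sum_{u\in I\cap\mathcal V}\pi_i(u)(q_i-u)\Big|\le5L\sqrt{S_t}.$$

*Proof.* For $z\in[0,1]$, let $\pi^z$ be the distribution with mean $z$ on the neighbouring grid points. Let $\varphi(z)=(\pi^z(J))_J$, indexed by all cells. This map is continuous, and $\|\varphi(z)\|^2\le L+1$. Define
$$R_t=\sum_{i\le t}\varphi(z_i)(q_i-z_i),\qquad \Gamma_t(z)=\langle R_{t-1},\varphi(z)\rangle+\|\varphi(z)\|^2(\hat q_t-z).$$
Take $z_t=0$ if $\Gamma_t(0)\le0$. Otherwise take $z_t=1$ if $\Gamma_t(1)\ge0$, and the smallest root of $\Gamma_t$ in the remaining case. Set $\pi_t=\pi^{z_t}$.

In each case $\Gamma_t(z_t)(q_t-z_t)\le0$. Expanding the square,
$$\|R_t\|^2-\|R_{t-1}\|^2=2\Gamma_t(z_t)(q_t-z_t)+\|\varphi(z_t)\|^2\big[(q_t-\hat q_t)^2-(\hat q_t-z_t)^2\big].$$
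Hence $\|R_t\|^2\le(L+1)S_t$. The set $I\cap\mathcal V$ is a disjoint union of at most $2L$ cells, so
$$\Big|\sum_{i=s}^t\pi_i(I)(q_i-z_i)\Big|\le\sqrt{2L}\,\|R_t-R_{s-1}\|\le4L\sqrt{S_t}.$$
Replacing $z_i$ by $u$ changes the sum by at most $1$. ∎

**The rule.** Run this forecaster throughout, and let $n=\lfloor T/(98L)\rfloor$. If $n=0$, the choice $a_t=0$ satisfies Proposition 3.2. Assume therefore that $n\ge1$, so $n\ge T/(196L)$.

Use $49L$ consecutive epochs of $2n$ rounds, and set $a_t=0$ in any remaining rounds. For the epoch that starts after round $t_0$, put $B=9L\sqrt{S_{t_0}}$. A cell $J$ of level $j$ has *capacity* $c_J=2^jB$. Let $G_J(s)=\min\{s,c_J\}^2/c_J$.

*Deposit phase (first $n$ rounds).* Round $t$ is *active* if $S_{t-1}\le2S_{t_0}$. Let $N_t(J)$ be the sum of $\pi_i(J)$ over the active rounds $i\le t$ of this phase, and set
$$d_t(J)=G_J(N_t(J))-G_J(N_{t-1}(J)).$$
At the end of the phase, let $N_J$ be the final count. Record the mass and the bias of each cell:
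$$m_J=G_J(N_J),\qquad e_J=\sum_t d_t(J)(q_t-v_J).$$

*Retraction phase (next $n$ rounds).* If $e_J=0$, set $d_t(J)=0$. Otherwise $m_J>0$, and we set
$$r_J=\frac{2|e_J|}{m_J},\qquad \psi_J(u)=\begin{cases}1/(u-v_J)&|u-v_J|>r_J,\\0&\text{otherwise,}\end{cases}\qquad d_t(J)=-\frac{e_J}{n}\sum_u\pi_t(u)\psi_J(u).$$

In both phases, the weights are
$$a_{t,v}=\frac{\rho_0}{6n}\sum_{J:\,v_J=v}d_t(J),$$
where $\rho_0=1-\sum_{i\le t_0}\sum_v a_{i,v}$ is the probability still unassigned when the epoch starts. All of these quantities are available before $q_t$.

**Lemma A.2.** *The deposited mass $M=\sum_Jm_J$ is at most $4n$. If all $n$ deposit rounds are active and $B\le n$, then $M\ge n/4$.*

*Proof.* Call $J$ *full* if $N_J\ge c_J$, in which case $m_J=c_J$. Ancestors of full cells are full. No cell of level $L$ is full, since $2^LB>n$.

Every full cell contains a minimal full cell $J'$. The capacities of $J'$ and its ancestors sum to at most $2c_{J'}\le2N_{J'}$. Minimal full cells are disjoint, so full cells contribute at most $2n$.

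If $J$ lies $i\ge0$ levels below a maximal non-full cell, then $m_J=N_J^2/c_J\le2^{-i}N_J$. Maximal non-full cells partition $\mathcal V$, so non-full cells also contribute at most $2n$.

Under the additional assumptions the root is full. Each maximal non-full cell then has a full parent, and its count is less than twice that parent's capacity. A parent has two children, so $n\le4\sum_{J\text{ full}}c_J\le4M$. ∎

**Lemma A.3.** *Let $B^*=9L\sqrt{S_T}$. Summing over the rounds of one epoch,*
$$\sum_J\Big|\sum_td_t(J)(q_t-v_J)\Big|\le CL^2B^*.$$

*Proof.* We first bound $e_J$ for a cell of level $j$. Put $\theta=\min\{N_J/c_J,1\}$, so that $m_J=\theta^2c_J$.

The active rounds form an initial segment of the phase and satisfy $S_t\le3S_{t_0}$. On them, the bound of Lemma A.1 is at most $B$. For active rounds with $\pi_t(J)>0$, write $d_t(J)=s_t\pi_t(J)$. The slopes $s_t$ lie in $[0,2\theta]$. They increase before the round in which the count passes $c_J$, and vanish after that round. Hence each set $\{t:s_t>s\}$ is consecutive among these rounds. Integrating Lemma A.1 over $s\in[0,2\theta]$ gives
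$$\Big|\sum_ts_t\sum_{u\in J}\pi_t(u)(q_t-u)\Big|\le2\theta B.$$
Replacing $u$ by $v_J$ costs at most $2^{-j}m_J=\theta^2B$. Thus $|e_J|\le3\theta B$. For cells with $e_J\ne0$, which are the only ones that contribute below,
$$|e_J|\le3B,\qquad |e_J|\,r_J=\frac{2e_J^2}{m_J}\le18B\,2^{-j}.\tag{3}$$

Now write $q_t-v_J=(u-v_J)+(q_t-u)$ in the retraction phase. The bias of $J$ over the whole epoch equals
$$\frac{e_J}{n}\sum_{t,u}\pi_t(u)\mathbf 1\big[|u-v_J|\le r_J\big]-\frac{e_J}{n}\sum_{t,u}\pi_t(u)\psi_J(u)(q_t-u),\tag{4}$$
where $t$ ranges over the $n$ retraction rounds.

The positive and negative parts of $\psi_J$ are at most $1/r_J$, and their superlevel sets are intervals. By Lemma A.1, the second term of (4) has absolute value at most $2|e_J|B^*/(nr_J)=m_JB^*/n$. By Lemma A.2, these bounds sum to at most $4B^*$.

For the first term, fix $u$ and a level $j$, and consider $\sum_J|e_J|\mathbf 1[|u-v_J|\le r_J]$ over that level. At most two cells have $|u-v_J|<2^{-j}$, and each contributes at most $3B$. Among the others, the $i$th cell on either side has $|u-v_J|\ge i2^{-j}$. By (3), it contributes at most $|e_J|r_J/|u-v_J|\le18B/i$. The level therefore contributes at most $CLB$. Sum over the $L+1$ levels and average over $t$ and $u$. ∎

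*Proof of Proposition 3.2.* In a retraction round, $|d_t(J)|\le m_J/(2n)$. The net weight of $J$ over an epoch thus lies in $[m_J/2,\,3m_J/2]$. Every value receives nonnegative net weight, and the epoch assigns a fraction between $M/(12n)$ and $M/(4n)\le1$ of $\rho_0$. This proves part 1.

We have $\sum_J|d_t(J)|\le2(L+1)$ in a deposit round, and $\sum_J|d_t(J)|\le2$ in a retraction round. This proves part 2.

By Lemma A.3, the total bias is at most
$$49L\cdot\frac{CL^2B^*}{6n}\le\frac{CL^5\sqrt{S_T}}T.$$
It remains to bound $\rho$. If $B^*>n$, then $\rho\le1<B^*/n\le CL^2\sqrt{S_T}/T$. Suppose instead that $B^*\le n$. An epoch with an inactive deposit round more than doubles $S$. Since $1\le S_t\le2^L$, there are at most $L$ such epochs. By Lemma A.2, each of the others assigns at least $1/48$ of the remaining probability. Hence $\rho\le(47/48)^{48L}\le1/T$. This proves part 3. ∎

## B Convergence Analysis of MCRetract

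We need two consequences of an accurate fit. Write $\delta_t=q_t-\hat q_t$.

**Lemma B.1.** *For every update $D$ allowed in round $t$,*
$$\big|\mathbb E[D(Y-q_t)]\big|\le\sqrt{\varepsilon\,\mathbb E[D^2]/2}.$$
*Moreover, $\mathbb E[w_t\delta_t^2]\le\mathcal L_t(0)-\mathcal L_t(D_t)+2\varepsilon$.*

*Proof.* The log loss is $\frac14$-smooth and $w_t\ge1$. For every real $s$, therefore,
$$-\varepsilon\le\mathcal L_t(D_t+sD)-\mathcal L_t(D_t)\le-s\,\mathbb E[D(Y-q_t)]+\frac{s^2}8\mathbb E[D^2].$$
Optimizing over $s$ gives the first claim.

For logits $F,F'$ with probabilities $q,q'$, direct calculation gives
$$\frac{\mathcal L(F,y)+\mathcal L(F',y)}2-\mathcal L\Big(\frac{F+F'}2,y\Big)=-\ln\Big(\sqrt{qq'}+\sqrt{(1-q)(1-q')}\Big)\ge\frac{(q-q')^2}2.$$
The inequality holds because the argument of the logarithm is at most $\sqrt{1-(q-q')^2}$. Apply this to $\hat F_t$ and $F_t$, multiply by $w_t$, and take expectations. The second claim follows from $\mathcal L_t(D_t/2)\ge\mathcal L_t(D_t)-\varepsilon$. ∎

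*Proof of Proposition 3.3.* Let $\Psi_t=\mathbb E[w_t(1+\mathcal L(\hat F_t,Y))]$ for $t\le T+1$, where $\hat F_{T+1}$ is also defined by clipping. A clipped logit has loss at most $\ln(1+T)\le L$, and clipping increases the loss by at most $\ln(1+1/T)\le1/T$. By step 5 and Lemma B.1,
$$\begin{aligned}\Psi_{t+1}&\le\mathbb E[w_t(1+\mathcal L(\hat F_{t+1},Y))]+\mathbb E[w_t\delta_t^2]\\&\le(1+1/T)\,\mathbb E[w_t]+\mathcal L_t(D_t)+\big(\mathcal L_t(0)-\mathcal L_t(D_t)+2\varepsilon\big)\\&=\Psi_t+\mathbb E[w_t]/T+2\varepsilon\ \le\ (1+3/T)\Psi_t.\end{aligned}$$
The last step uses $\Psi_t\ge\mathbb E[w_t]\ge1$. Since $\Psi_1\le L+1$, we obtain $\mathbb E[w_{T+1}]\le e^3(L+1)$. Finally, $\ln(1+s)\ge s/2$ on $[0,1]$ gives $\ln w_{T+1}\ge(S_T-1)/(2(L+1))$. ∎

*Proof of Theorem 3.1.* Fix $h$ of mass $\gamma$ and a function $g$ with $|g|\le1$. The update $D^{(t)}=h\sum_va_{t,v}\,g(v)$ is allowed in round $t$. By the definition of $f$,
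$$\mathbb E[h\,g(f)(Y-f)]=\sum_t\mathbb E[D^{(t)}(Y-q_t)]+\mathbb E\Big[h\Big(\rho\,g(0)Y+\sum_vg(v)\sum_ta_{t,v}(q_t-v)\Big)\Big].$$
Part 2 of Proposition 3.2 gives $\mathbb E[(D^{(t)})^2]\le\gamma(CL^2/T)^2$. Apply Lemma B.1 to the first sum and part 3 to the second expectation, and divide by $\gamma$:
$$\mathrm{ECE}_h(f)\le CL^2\sqrt{\varepsilon/\gamma}+\frac{CL^5}{T}\sqrt{\mathbb E_h[S_T]}.$$
We always have $S_T\le2T$. Since $h\le1$, Jensen's inequality and Proposition 3.3 also give
$$\mathbb E_h[S_T]\le1+2(L+1)\ln\frac{e^3(L+1)}\gamma\le CL^2\ln(2/\gamma).$$
Taking the smaller of the two bounds completes the proof. ∎

*Proof of Corollary 3.4.* Pointwise,
$$\ell_c(f,Y)-\ell_c(f_0,Y)\le\mathbf 1[f_0\le c]\,\mathbf 1[f>c]\,(f-Y)+\mathbf 1[f_0>c]\,\mathbf 1[f\le c]\,(Y-f).$$
Apply Theorem 3.1 to $h\mathbf 1[f_0\le c]$ and $h\mathbf 1[f_0>c]$, and use that $\gamma\,\alpha_T(\gamma)$ is increasing on $(0,1]$. ∎

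## C Proofs of the Lower Bounds

Both proofs use a criterion for when regression reveals information only one step at a time.

**Lemma C.1.** *Let $f_0$ be constant. Let $\mathcal A_0\subseteq\dots\subseteq\mathcal A_T$ be $\sigma$-fields of events determined by $X$, with $\mathcal A_0$ trivial. Write $h^{(t)}=\mathbb E[h\mid\mathcal A_t]$. Suppose that for all $h\in\mathcal H$ and $1\le t\le T$,*
$$\text{(a)}\ \ h^{(t)}\in\operatorname{span}\mathcal H,\qquad\text{(b)}\ \ \mathbb E[(h-h^{(t)})Y\mid\mathcal A_{t-1}]=0.$$
*Then there is a solver, meeting any requested accuracy, under which the output of every $T$-round algorithm is determined by $\mathcal A_T$ and $Z$.*

*Proof.* Suppose inductively that $W_{t-1}$ is determined by $\mathcal A_{t-1}$ and $Z$. Given a solution $u$ of (1) of the requested accuracy, the solver returns $u^{(t)}$, which is feasible by (a). By conditional Jensen and the independence of $Z$, the term involving $\Phi$ does not increase. By (b), the term involving $Y$ does not change. So $u^{(t)}$ is at least as accurate as $u$, and it is $\mathcal A_t$-measurable. ∎

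For a strictly convex loss the optimal fitted values are unique, so this solver produces the same fitted values as any other exact solver.

### Proof of Theorem 4.1

**The instance.** Let $N=T+2$. Let $X=(i,r,c)$ be uniform on $\{1,\dots,N\}\times\{\pm1\}^2$, viewed as $N$ blocks with rows $r$ and columns $c$. Set
$$\mathbb E[Y\mid X]=\tfrac12+\tfrac15(r-c).$$
Each block has one *high* point with mean $0.9$, one *low* point with mean $0.1$, and two points with mean $0.5$.

For $s=\pm1$, the group $h_{i,s}$ consists of row $s$ of block $i$ and, if $i\ge2$, column $s$ of block $i-1$. Every group has mass at least $1/(2N)$. For $i\ge2$, the group $h_{i,+}$ contains the high point of block $i$, the low point of block $i-1$, and two points of mean $0.5$. The same holds for $h_{i,-}$ with high and low exchanged. These groups, and all blocks, have mean $1/2$.

**What the rounds reveal.** The atoms of $\mathcal A_t$ are the points of the blocks before $t$, the two rows of block $t$, and the union of all later blocks. If $i\le t$, then $h_{i,s}$ is $\mathcal A_t$-measurable, so (a) and (b) hold.

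Let $h=h_{i,s}$ with $i>t$. Then $h^{(t)}$ is constant on each block. The block indicators lie in $\operatorname{span}\mathcal H$, by induction using $h_{j,+}+h_{j,-}$, which gives (a). The function $h-h^{(t)}$ is supported on blocks $t,\dots,N$, which form a single atom of $\mathcal A_{t-1}$. Also $\mathbb E[hY]=\frac12\mathbb E[h]=\mathbb E[h^{(t)}Y]$. This gives (b).

By Lemma C.1, a deterministic output takes a single value $v$ on blocks $N-1$ and $N$.

**The error.** Suppose that every group has ECCE below $1/20$. The group $h_{N,+}$ gives $|v-\frac12|<1/20$. A group has at most four points, so on each of its level sets the sum of $\mathbb E[Y\mid X]-f$ has absolute value below $0.2$.

If the level set $\{f=v\}$ of a group contained a high point and no low point, this sum would be at least $0.4-3/20>0.2$. The same holds with high and low exchanged. By downward induction on $i$, the high and low points of every block have prediction $v$. But $h_{1,+}$ contains a high point and no low point, which is a contradiction. ∎

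### Proof of Theorem 4.2

Set
$$k=\min\big\{T,\ \lfloor\tfrac1{12}\log_2(1/\gamma)\rfloor\big\},\qquad\beta=1/\lceil5\sqrt k\rceil,\qquad\nu=k\beta/T.$$

**Three laws for a path.** We define laws for $\xi=(\xi_1,\dots,\xi_T)$, with $\xi_0=0$. For $\sigma=\pm1$, let $\lambda_\sigma$ give probability $\frac k{2T}(1\pm\sigma\beta)$ to $\pm1$, and the rest to $0$.

Under $Q_\sigma$, draw $\xi_t$ from $\lambda_\sigma$ as long as fewer than $4k$ earlier entries equal $\pm1$. Afterwards set $\xi_t=\sigma\nu$. In both cases,
$$\mathbb E_{Q_\sigma}[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=\sigma\nu.\tag{5}$$

Let $\bar Q$ be the average of these two transition rules, which has mean zero. Under the third law $P$, the states $\pm2$ and $\pm\nu$ are absorbing. From $0$, the path moves according to $\bar Q$. From $s=\pm1$, it moves to $2s$ with probability $1/2$, and otherwise according to $\bar Q$. Thus $\xi$ is a martingale under $P$.

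Consider the likelihood ratio $Q_\sigma/P$ along a path of positive $Q_\sigma$-probability. Each departure from $\pm1$ contributes a factor $2$, and there are at most $4k$ of them. Each step from a non-absorbing state to a nonzero state contributes a further factor of at most $2$, and there are at most $4k+1$ of them. All other factors equal $1$. Hence $Q_\sigma\le2^{8k+1}P$.

**The instance.** Let $\gamma_0=2^{-8k-4}$, which is at least $\gamma$. The input consists of a path $\xi\sim P$ and a type: $+$, $-$ or background. Given $\xi$, type $\sigma$ has probability $\gamma_0Q_\sigma(\xi)/P(\xi)\le1/8$. Its indicator $h_\sigma$ has mass $\gamma_0$, and its members' paths have law $Q_\sigma$.

Inputs of type $\sigma$ have label mean $\frac12+\sigma\nu/8$. Choose the background mean at each path so that $\mathbb E[Y\mid\xi]=\frac12+\xi_T/8$. This is possible because the target lies in $[\frac14,\frac34]$ and the background has conditional probability at least $\frac34$.

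Let $\mathcal A_t$ be generated by $\xi_1,\dots,\xi_t$. The martingale property gives $\mathbb E[Y\mid\mathcal A_t]=\frac12+\xi_t/8$.

**What the rounds reveal.** For now, let $\mathcal H$ consist of $h_\pm$ and all $h_\pm^{(s)}$ with $0\le s\le T$. Condition (a) is the tower property. By (5),
$$\mathbb E[(h_\sigma-h_\sigma^{(t)})Y\mid\mathcal A_{t-1}]=\mathbb E\big[h_\sigma(Y-\tfrac12-\xi_t/8)\mid\mathcal A_{t-1}\big]=0,$$
which is (b) for $h_\sigma$. For $h_\sigma^{(s)}$, condition (b) is trivial if $s\le t$. If $s>t$, it follows by subtracting the identity at time $s$, conditioned on $\mathcal A_{t-1}$, from the one at time $t$.

To make the groups binary, let $N$ be a common denominator of their values, all of which are rational. Append to the input an independent coordinate $U$, uniform on $\{0,\dots,N-1\}$. Replace each $h$ by the $N$ groups
$$\mathbf 1\big[(U+j)\bmod N<Nh\big],\qquad 0\le j<N.$$
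Their average is $h$, and each has conditional mean $h$ given the original input and the label. Conditions (a) and (b) are therefore preserved, and $h_\pm$ are unchanged. By Lemma C.1, the output $f$ is a function of $(\xi,Z)$.

**The error.** We have
$$\mathrm{KL}(\lambda_+^{\otimes T}\,\|\,\lambda_-^{\otimes T})=k\beta\ln\frac{1+\beta}{1-\beta}\le3k\beta^2\le\frac3{25}.$$
By Pinsker's inequality, these product laws are within $1/4$ in total variation. By Markov's inequality, each gives probability at most $1/4$ to paths with $4k$ or more nonzero entries. On their other paths they agree with $Q_\pm$. Hence $\sum_\xi\min\{Q_+(\xi),Q_-(\xi)\}\ge1/2$, and so
$$\Pr[f\le\tfrac12\mid h_+=1]+\Pr[f>\tfrac12\mid h_-=1]\ge\tfrac12.$$

Use the interval $[0,\frac12]$ for $h_+$ and $(\frac12,1]$ for $h_-$. On these intervals, the residual $\mathbb E[Y\mid X]-f$ has constant sign and magnitude at least $\nu/8$. One of the two groups therefore has
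$$\mathrm{ECCE}_h(f)\ge\frac\nu{32}\ge\frac{\sqrt k}{192\,T}.$$
The theorem follows from $k\ge\min\{T,\log_2(1/\gamma)\}/24$ and $192\sqrt{24}<1000$. ∎
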